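\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{E}
\newcommand{\lo}{\underline{\theta}}
\newcommand{\hi}{\overline{\theta}}

\begin{document}

\title{The Value of Lock-In in Cloud Contracts:\\ Tight Bounds for Sequential Screening with a Spot Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller with constant marginal cost contracts with a buyer who has gross utility $vq^\alpha$, holds a private forecast of $v$, and could rely on a spot market instead. Bergemann and Wang (2025) assume that signing ends access to the spot market, and they partially characterize the optimal contract for regular multiplicative values. We complete their characterization and find that lock-in is worth nothing in that setting. We then determine how much it can be worth in general. For any joint distribution of forecasts and values, lock-in multiplies profit by at most $1/\rho$, where $\rho$ is the largest root in $(0,1)$ of
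\[
\rho^\alpha-\rho=\frac{1-\sqrt\alpha}{1+\sqrt\alpha}.
\]
For every $\alpha$, at a suitable spot price, this bound is approached by environments that satisfy their stochastic dominance and regularity assumptions. The factor is about $1.64$ at $\alpha=1/2$ and is unbounded as $\alpha\to0$. More generally, for each spot price and per-unit switching cost, we find the closure of the set of profit shares attainable with and without lock-in.

\medskip\noindent\textsc{Keywords:} Sequential Screening, Exclusive Dealing, Switching Costs, Spot Markets, Cloud Computing

\medskip\noindent\textsc{JEL Classification:} D42, D82, D86, L42.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Motivation}

A long-term cloud contract can bind a customer in two ways. It can oblige her to pay before she knows her needs, which we call \emph{commitment}. It can also make it costly or impossible for her to buy from anyone else, which we call \emph{lock-in}. A regulator who bans exclusivity clauses or removes the cost of moving workloads attacks the second and leaves the first in place. It therefore matters how much of the seller's profit depends on each.

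\citet{BW} model committed spend contracts as sequential screening. The buyer's gross utility is $vq^\alpha$, and she contracts after seeing a private signal $\theta$ of $v$. When they add a spot market, they combine the two ways of binding the buyer: she may use the spot market in place of the contract, but not alongside it. They restrict attention to multiplicative values, $v=\theta z$, solve for the allocation of signals above a cutoff, and leave the remaining signals open. We ask how far this analysis can be extended.

Our first results are positive. If the buyer remains free to buy extra units on the spot market, then under their two assumptions the optimal contract is simple. She receives the larger of her spot market demand and the quantity she would be sold if there were no spot market (Proposition~\ref{prop:nonex}). With regular multiplicative values, the same contract is optimal under lock-in (Proposition~\ref{prop:mult}). This settles the open case, and it shows that lock-in plays no role in the setting they study.

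Our main results show that these conclusions fail outside that setting, and by exactly how much. Theorem~\ref{thm:region} fixes the spot price and a per-unit switching cost. Up to closure, it gives all pairs of profits with and without lock-in that can arise, measured as shares of the efficient surplus. The set is the same for arbitrary information structures as for those that satisfy the assumptions of Bergemann and Wang. Two consequences follow.

First, the supremum over environments and spot prices of the factor by which exclusivity raises profit is $1/\rho(\alpha)$, with $\rho$ as in the abstract (Theorem~\ref{thm:ratio}):
\begin{center}
\begin{tabular}{c|cccccc}
$\alpha$ & $\to0$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $\to1$\\\hline
$1/\rho(\alpha)$ & $\sim1/(2\sqrt\alpha)$ & $2.56$ & $1.95$ & $1.64$ & $1.51$ & $1.43$
\end{tabular}
\end{center}

Second, when the spot price is close enough to cost, lock-in can account for the entire gain from contracting early (Corollary~\ref{cor:all}). For $\alpha=1/2$, a spot mark-up of at most $50\%$ suffices. There are then regular environments in which an exclusive contract is nearly efficient and extracts nearly all surplus above the buyer's outside option, while non-exclusive contracts do hardly better than charging the spot price.

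The spot market in this model sells the same good at a price above the seller's cost, and it cannot be driven out. Lock-in is profitable because it helps to screen forecasts. In our extremal examples demand is intermittent and heavy-tailed, and a buyer with a high forecast expects many small jobs in addition to occasional large ones. A contract meant for a low forecast discounts only large jobs. Under lock-in, a high-forecast buyer who takes this contract loses her spot market surplus on the small jobs. Without lock-in, she takes the discount and runs the small jobs elsewhere.

\subsection{Related Literature}

The closest work is \citet[Section 4.2]{BW}, which builds on \citet{CL}. Our envelope arguments are those of \citet{ES} and \citet{PST}. The proof of Proposition~\ref{prop:mult} adapts the multiplier method for type-dependent outside options of \citet{Jullien}; see also \citet{LS}.

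The idea that exclusive dealing can reduce information rents is known from static models with differentiated goods, in particular \citet{Yehezkel} and \citet{CD}. \citet{CDZ} trace the profitability of exclusivity to marginal prices above cost. In \citet{AB} and \citet{ChL}, early contracts instead shift rents from a rival. \citet{Ho} considers exclusive and non-exclusive contracting among competing screening firms. We study a homogeneous good and private information that arrives over time. To our knowledge, no tight bound on the value of exclusivity was known in sequential screening.

Our method is related to \citet{BHM}, who find the attainable shares of profit and consumer surplus in static nonlinear pricing with constant elasticity. From them we take the normalization by the efficient surplus, the use of H\"older's inequality, and the role of Pareto distributions with nearly infinite surplus. \citet{BCWZ} bound the loss from two-part tariffs in static nonlinear pricing. Here both profits being compared solve dynamic screening problems, and our upper bound does not require solving either one.

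\section{Model}

In period 0 the buyer privately observes a signal $\theta$ and decides whether to sign a contract. In period 1 she privately learns $v$. Her payoff from quantity $q$ and transfer $t$ is $vq^\alpha-t$, with $\alpha\in(0,1)$. A value $v\le0$ means that she has no use for the service, and we write $v_+=\max\{v,0\}$. The seller has marginal cost $c>0$. We choose units so that $c=\alpha$ and set
\[
\sigma=\frac1{1-\alpha},\qquad\beta=\sigma-1=\alpha\sigma,\qquad x=q^\alpha .
\]
The service level $x$ is thus worth $vx$ and costs $\alpha x^{1/\alpha}$. The efficient level is $v_+^\beta$, and the expected efficient surplus is
\[
s(\theta)=\E[v_+^\sigma\mid\theta]/\sigma,\qquad S=\E[s(\theta)].
\]
An \emph{environment} is a joint distribution of $(\theta,v)$, on any signal space, such that $S>0$ and such that $\E|v|^\sigma$ and every $\E[|v|^\sigma\mid\theta]$ are finite.

The level $x=yv_+^\beta$ generates the fraction
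\[
W(y)=\sigma y-\beta y^{1/\alpha}
\]
of the efficient surplus. The function $W$ is strictly concave, with $W'(y)=\sigma(1-y^{1/\beta})$ and maximum $W(1)=1$. At a constant unit price $p$, the buyer chooses $y=(c/p)^\beta$ and keeps the fraction $y$ of the efficient surplus.

A buyer who does not sign can buy at the spot price $p^S>c$. A buyer who signs can \emph{top up} her allocation with outside units at the price $p^T\in[p^S,\infty]$, so $p^T-p^S$ is a per-unit switching cost. We summarize the two prices by
\[
b=(c/p^S)^\beta\in(0,1),\qquad\ell=(c/p^T)^\beta\in[0,b].
\]
Contracts are \emph{exclusive} if $\ell=0$, as in \citet{BW}, and \emph{non-exclusive} if $\ell=b$.

A mechanism specifies $x(\theta,v)\ge0$ and $t(\theta,v)$ for every signal and every $v\in\mathbb R$. Let $u(\theta,v)=vx(\theta,v)-t(\theta,v)$ and $U(\theta)=\E[u(\theta,v)\mid\theta]$. We require $\E|t|$, $\E[q]$ and every $U(\theta)$ to be finite. The mechanism is \emph{feasible} if, for all $\theta,\theta',v,v'$,
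\begin{align}
&U(\theta)\ge\E[u(\theta',v)\mid\theta],\tag{IC0}\label{ic0}\\
&u(\theta,v)\ge vx(\theta,v')-t(\theta,v'),\tag{IC1}\label{ic1}\\
&U(\theta)\ge b\,s(\theta),\tag{IR}\label{ir}\\
&u(\theta,v)\ge v\big(q(\theta,v')+\tilde q\big)^\alpha-t(\theta,v')-p^T\tilde q\quad\text{for all }\tilde q>0.\tag{TU}\label{tu}
\end{align}
It is without loss that every buyer signs and none tops up. The seller can herself offer a contract with unit price $p^S$, and add units at price $p^T$ to every contract. This leaves the buyer's options unchanged and weakly raises profit.

\begin{definition}[Profit Shares]
The share $\pi^L$ is the supremum of $\E[t-cq]/S$ over feasible mechanisms. The share $\pi^N$ is the same supremum when $\ell$ is replaced by $b$.
\end{definition}

Both problems allow arbitrary upfront fees, minimum spends and nonlinear prices. They differ only in \eqref{tu}, which amounts to a lower bound on the allocation.

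\begin{lemma}[Top-Ups]\label{lem:tu}
Given \eqref{ic1}, condition \eqref{tu} holds if and only if $x(\theta,v)\ge\ell v_+^\beta$ for all $(\theta,v)$.
\end{lemma}

\begin{proof}
Both conditions are vacuous if $\ell=0$. Otherwise, let $q^T(v)$ and $u^T(v)=\ell v_+^\sigma/\sigma$ be demand and payoff at the unit price $p^T$. A buyer who holds $q'$ gains from topping up exactly when $q'<q^T(v)$. This proves necessity.

For sufficiency, suppose that she selects an item $(q',t')$ with $q'<q^T(v)$. Choose $w\in[0,v)$ with $q^T(w)=q'$. After the best top-up her payoff is
\[
u^T(v)+p^Tq'-t'=u^T(v)-u^T(w)+\big(w(q')^\alpha-t'\big)\le\int_w^v\ell r^\beta\,dr+u(\theta,w).
\]
This is at most $u(\theta,v)$, because \eqref{ic1} gives $u(\theta,v)-u(\theta,w)=\int_w^vx(\theta,r)\,dr$.
\end{proof}

Our upper bounds on the value of lock-in need no further structure. Our characterizations and examples use the two assumptions of Bergemann and Wang, which we state with explicit smoothness conditions.

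\begin{assumption}[Ordered Signals]\label{as:fosd}
The signal has distribution $F$ with a continuous positive density $f$ on $[\lo,\hi]$. The value is $v=V(\theta,z)$, where $z$ is independent of $\theta$ and $V$ is continuously differentiable and weakly increasing in $\theta$. For $\theta>\lo$, $V$ is strictly increasing in $z$, and the conditional distribution $G(v\mid\theta)$ has a density $g$.
\end{assumption}

Let $h=(1-F)/f$, and let $I(\theta,v)=\partial V/\partial\theta=-(\partial G/\partial\theta)/g\ge0$ be the response of the value to the signal. The dynamic virtual value is
\[
\varphi(\theta,v)=v-h(\theta)I(\theta,v).
\]

\begin{assumption}[Regularity]\label{as:reg}
On the support, $\varphi$ is a weakly increasing function of the pair $(\theta,v)$.
\end{assumption}

We call an environment \emph{regular} if both assumptions hold. Without a spot market, the optimal allocation is then $x^*=\varphi_+^\beta$ \citep[Theorem 1]{BW}.\footnote{Off the support, define $\varphi_+(\theta,v)$ as the supremum of $\varphi_+$ over support points weakly below $(\theta,v)$, or as $0$ if there are none. This extension is weakly increasing and at most $v_+$.}

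\section{Optimal Dynamic Mechanism with a Spot Market}

We first solve the non-exclusive problem. We then show that its solution remains optimal under lock-in when values are multiplicative.

\subsection{Non-Exclusive Contracts}

Under Assumption~\ref{as:fosd}, $s(\theta)-s(\lo)=\int_{\lo}^\theta\E[Iv_+^\beta\mid r]\,dr$. Given a mechanism, define
\[
D(\theta)=U(\theta)-b\,s(\theta),\qquad\delta(\theta)=\E\big[I\,(x-bv_+^\beta)\mid\theta\big].
\]
Thus $D$ is the buyer's gain from signing. The following standard lemma relates it to $\delta$.

\begin{lemma}[Information Rents]\label{lem:env}
Let Assumption~\ref{as:fosd} hold.
\begin{enumerate}
\item[(i)] Conditions \eqref{ic0} and \eqref{ic1} imply $D(\theta')-D(\theta)\ge\int_\theta^{\theta'}\delta(r)\,dr$ for $\theta\le\theta'$.
\item[(ii)] If $x$ is weakly increasing in both arguments and $0\le x\le v_+^\beta$, there are transfers that satisfy \eqref{ic0} and \eqref{ic1} and give $D(\theta)=\int_{\lo}^\theta\delta(r)\,dr$.
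\end{enumerate}
\end{lemma}

\begin{proof}
(i) The two incentive constraints give
\[
U(\theta')-U(\theta)\ge\E_z\big[x(\theta,V(\theta,z))\,\big(V(\theta',z)-V(\theta,z)\big)\big]\ge0 .
\]
So $U$ is weakly increasing, and Fatou's lemma gives $U'(\theta)\ge\E[Ix\mid\theta]$ almost everywhere. The increments of an increasing function are at least the integral of its derivative. Subtracting $bs$ proves the claim.

(ii) Set $u(\theta,v)=u(\theta,0)+\int_0^vx(\theta,w)\,dw$, and choose $u(\theta,0)$ to obtain the stated $D$. Monotonicity in $v$ gives \eqref{ic1}. For $\theta$ and $\theta'$ in either order, monotonicity in the signal gives
\[
\E[u(\theta',v)\mid\theta]-U(\theta')=\int_{\theta'}^\theta\E[I\,x(\theta',v)\mid r]\,dr\le\int_{\theta'}^\theta\E[I\,x(r,v)\mid r]\,dr=U(\theta)-U(\theta').\qedhere
\]
\end{proof}

By part (i), \eqref{ir} and Fubini's theorem, every feasible mechanism satisfies
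\begin{equation}\label{eq:rent}
\E[D]\ge\max\big\{0,\E[h\delta]\big\}.
\end{equation}
Its profit therefore obeys
\begin{equation}\label{eq:profit}
\E[vx-\alpha x^{1/\alpha}]-bS-\E[D]\ \le\ \E[\varphi x-\alpha x^{1/\alpha}]-b\,s(\lo),
\end{equation}
where we used $\E[hIv_+^\beta]=S-s(\lo)$.

\begin{proposition}[Optimal Non-Exclusive Contract]\label{prop:nonex}
In a regular environment, the optimal non-exclusive allocation is unique up to null sets and equals
\[
x^N(\theta,v)=\max\big\{x^*(\theta,v),\ bv_+^\beta\big\}.
\]
\end{proposition}

\begin{proof}
The allocation $x^N$ is the unique pointwise maximizer of the right side of \eqref{eq:profit} subject to the constraint $x\ge bv_+^\beta$ from Lemma~\ref{lem:tu}. Lemma~\ref{lem:env}(ii) implements it with equality in \eqref{eq:profit}. Since $\delta\ge0$, condition \eqref{ir} holds.
\end{proof}

\subsection{Multiplicative Values}

Now let $v=\theta z$ with $\lo\ge0$ and $z>0$, and write $\varphi_F(\theta)=\theta-h(\theta)$. Suppose that $\varphi_F(\theta)/\theta$ is weakly increasing. This follows from Assumption~\ref{as:reg}, and also from a monotone hazard rate. Let $\theta^*$ be the smallest signal with $\varphi_F(\theta)/\theta\ge c/p^S$. Proposition 3 of \citet{BW} identifies the optimal exclusive allocation above $\theta^*$. The next result gives it for all signals.

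\begin{proposition}[Neutrality of Lock-In]\label{prop:mult}
Let Assumption~\ref{as:fosd} hold, with $v=\theta z$ as above and $\varphi_F(\theta)/\theta$ weakly increasing. For every $\ell\in[0,b]$, the optimal allocation is unique up to null sets and equals
\begin{equation}\label{eq:mult}
x(\theta,v)=\Big(\max\Big\{\frac{\varphi_F(\theta)}\theta,\frac c{p^S}\Big\}\,v_+\Big)^\beta .
\end{equation}
Buyers with $\theta<\theta^*$ pay the spot price and no fee. In particular, $\pi^L=\pi^N$.
\end{proposition}

\begin{proof}
Define
\[
\omega(\theta)=(1-F(\theta))\Big(1-\Big(1-\frac c{p^S}\Big)\frac\theta{h(\theta)}\Big)_+ .
\]
Since $\theta/h(\theta)$ is weakly increasing, $\omega$ is weakly decreasing. It is at most $1-F$ and vanishes above $\theta^*$. For $r\in(0,1)$, let $\theta_1(r)=\sup\{\theta:\omega(\theta)>r\}$, or $\lo$ if this set is empty. Let $\theta_2(r)=F^{-1}(1-r)\ge\theta_1(r)$. In any feasible mechanism, Lemma~\ref{lem:env}(i) and \eqref{ir} at $\theta_1(r)$ give
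\[
D(\theta_2(r))\ge\int_{\theta_1(r)}^{\theta_2(r)}\delta(\theta)\,d\theta .
\]
Integrating over $r$ yields
\begin{equation}\label{eq:omega}
\E[D]\ge\int_{\lo}^{\hi}(1-F-\omega)\,\delta\,d\theta=\E\big[\min\{h(\theta),(1-c/p^S)\theta\}\,\delta(\theta)\big].
\end{equation}
Here $I=v/\theta$. Hence profit is at most a constant plus
\[
\E\Big[\max\Big\{\frac{\varphi_F(\theta)}\theta,\frac c{p^S}\Big\}vx-\alpha x^{1/\alpha}\Big],
\]
and \eqref{eq:mult} is the unique pointwise maximizer.

Implement \eqref{eq:mult} by Lemma~\ref{lem:env}(ii). Since $x\ge bv_+^\beta$, both \eqref{ir} and \eqref{tu} hold. Below $\theta^*$ we have $\delta=0$, so $\omega\delta=0$ almost everywhere and \eqref{eq:omega} is an equality. Below $\theta^*$ we also have $D=0$ and $x=bv_+^\beta$, so payments are those of the spot market.
\end{proof}

Bergemann and Wang suggest that the distortion below $\theta^*$ may raise or lower efficiency. By \eqref{eq:mult} it never lowers it, since every quantity moves weakly toward its efficient level as $p^S$ falls.

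Neutrality already fails for additive values.

\begin{example}\label{ex:add}
Let $\alpha=1/2$, $p^S=3c$ and $v=\theta+z$, with $\theta\sim U[0,1]$ and $z\sim U[1,2]$. Then $b=1/3$ and $x^*=2\theta+z-1$, which has $\delta(\theta)=5\theta/3\ge0$. So $x^*$ is feasible under exclusivity, and it is optimal by \eqref{eq:profit}. It falls short of the spot level $v/3$ when $5\theta+2z<3$. Thus $x^N\ne x^*$ and $\pi^L>\pi^N$. Because $x^*\le x^N\le v$, a ban on exclusivity raises both total surplus and buyer surplus.
\end{example}

The seller's gain in this example is only $\frac12\E[(v/3-x^*)_+^2]=1/2160$. We now ask how large it can be.

\section{The Value of Lock-In}

For $\kappa\in[0,1]$, define
\begin{align}
L(\kappa)&=\max_{y\in[b,1]}\Big\{W(y)-\max\{b,\ \ell+\kappa(y-\ell)\}\Big\},\label{eq:L}\\
N(\kappa)&=\max_{y\in[b,1]}\Big\{W(y)-b-\kappa(y-b)\Big\}.\label{eq:N}
\end{align}
Both functions are continuous and weakly decreasing. One can read $\kappa$ as the information rent conceded per unit of service. Under exclusivity the buyer receives the larger of her outside option $b$ and her rent $\kappa y$. Under non-exclusivity she receives her outside option plus a rent on all service beyond it. These one-variable problems describe every environment.

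\begin{theorem}[Attainable Profit Shares]\label{thm:region}
Fix $\alpha\in(0,1)$ and $0\le\ell\le b<1$. In every environment, $(\pi^L,\pi^N)$ belongs to the compact set
\[
\mathcal A=\bigcup_{\kappa\in[0,1]}\big[N(\kappa),L(\kappa)\big]\times\{N(\kappa)\}.
\]
Every point of $\mathcal A$ is a limit of the pairs $(\pi^L,\pi^N)$ of regular environments.
\end{theorem}

We prove the two statements in the next two subsections.

\subsection{Removing Lock-In from a Contract}

The incentive constraints are linear in $(x,t)$. We can therefore scale a mechanism down and add a multiple of the efficient mechanism until the buyer no longer wishes to top up. This requires no knowledge of which incentive constraints bind.

\begin{proposition}[Profit Guarantee without Lock-In]\label{prop:upper}
In every environment and for every $\kappa\in[0,1]$, if $\pi^L>L(\kappa)$ then $\pi^N\ge N(\kappa)$.
\end{proposition}

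\begin{proof}
Take a feasible mechanism $(x,t)$ with profit $PS$, where $P>L(\kappa)$. Define
\[
y=\Big(\frac{\E[x^{1/\alpha}]}{\sigma S}\Big)^\alpha,\qquad R=W(y)-P .
\]
Its expected cost is $\beta y^{1/\alpha}S$, so its revenue is $(\sigma y-R)S$. By H\"older's inequality,
\[
\E[vx]\le\E[v_+^\sigma]^{1-\alpha}\,\E[x^{1/\alpha}]^\alpha=\sigma yS .
\]
Hence $\E[U]\le RS$, and \eqref{ir} gives $R\ge b$. The objective in \eqref{eq:L} increases on $[0,b]$ and decreases on $[1,\infty)$, so $L(\kappa)$ is also its maximum over all $y\ge0$. Thus $P>L(\kappa)$ implies $R<\max\{b,\ell+\kappa(y-\ell)\}$. Together these give
\begin{equation}\label{eq:R}
b\le R<\ell+\kappa(y-\ell),
\end{equation}
and in particular $y>\ell$.

For $a\in[0,1]$, consider the mechanism
\[
\hat x=ax+(b-a\ell)v_+^\beta,\qquad\hat t=at+(b-a\ell)\,\alpha v_+^\sigma .
\]
The pair $(v_+^\beta,\alpha v_+^\sigma)$ is sale at marginal cost, which satisfies \eqref{ic0} and \eqref{ic1}. Both weights are nonnegative, so $(\hat x,\hat t)$ satisfies them too. Its interim payoff is $aU+(b-a\ell)s\ge bs$. By Lemma~\ref{lem:tu} we have $x\ge\ell v_+^\beta$, so $\hat x\ge bv_+^\beta$. The new mechanism is therefore feasible without lock-in.

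Let $\hat y=b+a(y-\ell)$. By Minkowski's inequality with exponent $1/\alpha$, the expected cost of $\hat x$ is at most $\beta\hat y^{1/\alpha}S$. Its revenue is $[a(\sigma y-R)+\beta(b-a\ell)]S$. Therefore
\begin{equation}\label{eq:mix}
\pi^N\ge W(\hat y)-b-a(R-\ell).
\end{equation}

Let $y_N$ attain the maximum in \eqref{eq:N}. If $y_N-b\le y-\ell$, choose $a$ so that $\hat y=y_N$. Then \eqref{eq:R} gives $a(R-\ell)\le\kappa(y_N-b)$, and \eqref{eq:mix} gives $\pi^N\ge N(\kappa)$.

Otherwise choose $a=1$, so that $y\le\hat y<y_N$. Since $y_N>b$, concavity gives $W'\ge\kappa$ on $[0,y_N]$. Then \eqref{eq:mix} becomes
\[
\pi^N\ge P+W(\hat y)-W(y)-(b-\ell)\ge P-(1-\kappa)(b-\ell).
\]
By \eqref{eq:R} we also have $\ell+\kappa(y_N-\ell)>b$, so
\[
P>L(\kappa)\ge W(y_N)-\ell-\kappa(y_N-\ell)=N(\kappa)+(1-\kappa)(b-\ell).
\]
The last two displays give the result.
\end{proof}

\begin{proof}[Proof of the first statement of Theorem~\ref{thm:region}]
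A constant unit price in $[c,p^S]$ earns the share $W(y)-y$ for the corresponding $y\in[b,1]$. By \eqref{ir}, no feasible mechanism earns more than $1-b$. Hence
\[
N(1)\le\pi^N\le\pi^L\le1-b=N(0)=L(0).
\]
Let $\kappa$ be the smallest solution of $N(\kappa)=\pi^N$. Suppose that $\pi^L>L(\kappa)$. Then $\kappa>0$, and by continuity $\pi^L>L(\kappa')$ for some $\kappa'<\kappa$. Proposition~\ref{prop:upper} gives $\pi^N\ge N(\kappa')>N(\kappa)$, a contradiction.
\end{proof}

\subsection{Intermittent Demand}

A single family of regular environments is extremal for all spot prices and switching costs.

\begin{example}\label{ex:main}
Fix $0<\kappa\le\tau\le1$ and $\varepsilon>0$. Set
\[
\hi=1/\varepsilon,\qquad m=\sigma+\varepsilon,\qquad\mu=(\tau-\kappa)/\varepsilon,\qquad d(\theta)=e^{\mu(\hi-\theta)}.
\]
The signal has density proportional to $e^{-\theta}$ on $[0,\hi]$. The shock is Pareto, with $\Pr(z>w)=w^{-m}$ for $w\ge1$. The value is
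\[
v=e^{\kappa(\theta-\hi)/m}\,z-d(\theta).
\]
Assumption~\ref{as:fosd} holds, with
\begin{equation}\label{eq:I}
h(\theta)=1-e^{\theta-\hi},\qquad I(\theta,v)=\frac\kappa m\big(v+d(\theta)\big)+\mu d(\theta)\ge\frac\kappa m\,v_+
\end{equation}
on the support. The virtual value has slope $1-h\kappa/m>0$ in $v$. Both $h$ and $I$ are nonnegative and weakly decreasing in $\theta$. So Assumption~\ref{as:reg} holds as well.
\end{example}

The buyer is active when $v>0$, and her value is then of order $d(\theta)$. A higher signal makes large values more likely. When $\tau>\kappa$, it also adds many smaller ones.

\begin{proposition}[Profit under Intermittent Demand]\label{prop:lower}
In Example~\ref{ex:main}, for all $0\le\ell\le b<1$,
\[
\lim_{\varepsilon\to0}\pi^L=L(\kappa,\tau):=\max_{y\in[b,1]}\Big\{W(y)-b-\big[\kappa(y-\ell)-\tau(b-\ell)\big]_+\Big\}.
\]
In particular, taking $\ell=b$ gives $\lim_{\varepsilon\to0}\pi^N=N(\kappa)$.
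\end{proposition}

\begin{proof}
\emph{Step 1: surplus and rents.} For $v\ge0$,
\[
1-G(v\mid\theta)=e^{\kappa(\theta-\hi)}(v+d)^{-m},\qquad Ig=(1-G)\Big(\kappa+\frac{m\mu d}{v+d}\Big).
\]
Define a probability density on $(0,\infty)$ by
\[
\psi(w)=\frac{w^\beta(1+w)^{-m}}B,\qquad B=\int_0^\infty w^\beta(1+w)^{-m}\,dw=\frac{\Gamma(\sigma)\Gamma(\varepsilon)}{\Gamma(\sigma+\varepsilon)}.
\]
Substituting $v=wd$ and using $d^{-\varepsilon}=e^{(\tau-\kappa)(\theta-\hi)}$ gives
\[
s(\theta)=\int_0^\infty v^\beta(1-G)\,dv=Be^{\tau(\theta-\hi)}.
\]
For $n\ge0$, the same substitution gives
\begin{align}
\E\big[Iv_+^\beta\,\mathbb I_{[v\ge nd]}\mid\theta\big]&=k(n)\,s(\theta),\qquad k(n):=\int_n^\infty\Big(\kappa+\frac{m\mu}{1+w}\Big)\psi(w)\,dw,\label{eq:k}\\
\E\big[v_+^\sigma\,\mathbb I_{[v<nd]}\mid\theta\big]/\sigma&\le\int_0^{nd}v^\beta(1-G)\,dv=s(\theta)\int_0^n\psi(w)\,dw.\label{eq:small}
\end{align}
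The function $k$ is continuous, and $k(0)=\tau$ because $s'=\tau s$. We have $\psi(w)\le1/(B(1+w))$ and $\mu\varepsilon\le1$. Since $\varepsilon B\to1$ as $\varepsilon\to0$,
\[
\eta:=\int_0^{1/\varepsilon}\psi(w)\,dw\le\frac{\ln(1+1/\varepsilon)}B\to0,\qquad\int_{1/\varepsilon}^\infty\frac{m\mu\,\psi(w)}{1+w}\,dw\le\frac mB\to0 .
\]
Thus $k(1/\varepsilon)\to\kappa$. In the limit, values below $d/\varepsilon$ carry none of the surplus, yet they account for the part $\tau-\kappa$ of its growth rate in $\theta$.

\emph{Step 2: a mechanism.} Let $y$ attain $L(\kappa,\tau)$, and consider
\[
x(\theta,v)=\big(\ell+(y-\ell)\,\mathbb I_{[v\ge nd(\theta)]}\big)\,v_+^\beta .
\]
This allocation is weakly increasing in both arguments and lies between $\ell v_+^\beta$ and $v_+^\beta$. By \eqref{eq:k},
\[
\delta(\theta)=\big[k(n)(y-\ell)-\tau(b-\ell)\big]s(\theta).
\]
At $n=0$ the bracket is $\tau(y-b)\ge0$. If it is nonnegative at $n=1/\varepsilon$, take $n=1/\varepsilon$. Otherwise take an $n\in[0,1/\varepsilon]$ at which it vanishes. In both cases $\delta=\Delta s$, where
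\[
\Delta=\big[k(1/\varepsilon)(y-\ell)-\tau(b-\ell)\big]_+ .
\]
Lemmas~\ref{lem:tu} and \ref{lem:env}(ii) give a feasible mechanism with $\E[D]=\Delta\E[hs]\le\Delta S$. By \eqref{eq:small} and $W(\ell)\ge0$, its total surplus is at least $(1-\eta)W(y)S$. Hence
\[
\pi^L\ge(1-\eta)W(y)-b-\Delta\ \longrightarrow\ L(\kappa,\tau).
\]

\emph{Step 3: no mechanism does better.} Take any feasible mechanism and any $\lambda\in[0,1]$. We use \eqref{eq:rent}, followed by \eqref{eq:I}, $x\ge\ell v_+^\beta$ and $h\le1$:
\begin{align*}
\E[D]&\ge\lambda\E\big[hI(x-\ell v_+^\beta)\big]-\lambda\tau(b-\ell)\E[hs]\\
&\ge\frac{\lambda\kappa}m\E\big[hv_+(x-\ell v_+^\beta)\big]-\lambda\tau(b-\ell)S .
\end{align*}
For $r\ge0$, let $M(r)=\max_{y\ge\ell}\{W(y)-r(y-\ell)\}$. The maximum is attained in $[\ell,1]$, so $M$ is 1-Lipschitz. Insert the bound on $\E[D]$ in the left side of \eqref{eq:profit} and maximize pointwise, writing $x=yv^\beta$ when $v>0$. Values $v\le0$ contribute at most zero. We obtain
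\begin{align*}
\pi^L&\le\E\big[s\,M(\lambda\kappa\sigma h/m)\big]/S-b+\lambda\tau(b-\ell)\\
&\le M(\lambda\kappa)-b+\lambda\tau(b-\ell)+\Big(1-\frac\sigma m\,\frac{\E[hs]}S\Big).
\end{align*}
The density $fs/S$ is proportional to $e^{-(1-\tau)\theta}$, so it is weakly decreasing. Under this density, the mean of the increasing function $1-h=e^{\theta-\hi}$ is at most its uniform average on $[0,\hi]$. Thus
\begin{equation}\label{eq:h}
\E[(1-h)s]/S\le\varepsilon ,
\end{equation}
and the last term in the bound on $\pi^L$ vanishes as $\varepsilon\to0$. It follows that
\[
\limsup_{\varepsilon\to0}\pi^L\le\min_{\lambda\in[0,1]}\max_{y\in[\ell,1]}\Big\{W(y)-b-\lambda\big[\kappa(y-\ell)-\tau(b-\ell)\big]\Big\}.
\]
The objective is concave in $y$ and affine in $\lambda$, so the minimax theorem lets us exchange the two operations. Minimizing over $\lambda$ produces the positive part of the bracket. On $[\ell,b]$ the bracket is nonpositive and $W$ is increasing, so we may restrict $y$ to $[b,1]$. The result is $L(\kappa,\tau)$.
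\end{proof}

\begin{proof}[Proof of the second statement of Theorem~\ref{thm:region}]
Fix $\kappa>0$. The function $L(\kappa,\tau)$ is continuous in $\tau$, with $L(\kappa,\kappa)=N(\kappa)$ and $L(\kappa,1)=L(\kappa)$. By Proposition~\ref{prop:lower}, every point of $[N(\kappa),L(\kappa)]\times\{N(\kappa)\}$ is a limit of pairs from regular environments. For $\kappa=0$ the segment is the single point $(1-b,1-b)$, which is the limit of these segments as $\kappa\to0$.
\end{proof}

Negative values in Example~\ref{ex:main} serve only to give $G$ a density. If $v$ is replaced by $v_+$, an idle buyer becomes an atom at zero. The same proof then applies with $I\,\mathbb I_{[v>0]}$ in place of $I$.

\subsection{The Largest Gain from Lock-In}

We now maximize the ratio of the two profits. Let
\[
\xi=\frac{1-\sqrt\alpha}{1+\sqrt\alpha},\qquad\kappa^*=\frac1{1+\sqrt\alpha}.
\]
Expanding both sides verifies the identity
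\begin{equation}\label{eq:square}
\xi(\sigma-\kappa)-\kappa(1-\kappa)=(\kappa-\kappa^*)^2 .
\end{equation}

\begin{theorem}[Value of Exclusivity]\label{thm:ratio}
The equation $\rho^\alpha-\rho=\xi$ has a largest root $\rho=\rho(\alpha)$ in $(0,1)$. For every environment, spot price and switching cost,
\[
\pi^N\ge\rho\,\pi^L .
\]
With exclusive contracts, there are a spot price and a sequence of regular environments along which $\pi^N/\pi^L\to\rho$.
\end{theorem}

\begin{proof}
\emph{The root.} Put $r=\sqrt\alpha$. Since $\ln(1/r)\le(1-r)/r$,
\[
\beta\ln(1/r)=\frac{r^2}{1-r^2}\ln(1/r)\le\frac r{1+r}\le\ln(1+r).
\]
So $r^\beta\ge1/(1+r)$, and at $\rho=r^\sigma$ we have $\rho^\alpha-\rho=r^\beta(1-r)\ge\xi$. On $[r^\sigma,1]$ the function $\rho^\alpha-\rho$ decreases strictly to zero. Hence the largest root exists, and it satisfies $\rho^\alpha\ge\alpha^{\beta/2}$.

\emph{The bound.} The share $\pi^L$ is largest when $\ell=0$, so assume this. By Theorem~\ref{thm:region}, it suffices to show that for all $\kappa\in[0,1]$ and $y\in[b,1]$,
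\begin{equation}\label{eq:goal}
N(\kappa)\ge\rho\big(W(y)-\max\{b,\kappa y\}\big).
\end{equation}
The left side is weakly decreasing in both $\kappa$ and $b$. If $b<\kappa y$, raise $b$ to $\kappa y$. If $b>\kappa y$, raise $\kappa$ to $b/y\le1$. Neither change affects the right side, so we may assume that $b=\kappa y$. For $\lambda\in[\kappa,1]$, the point $\lambda y$ is then admissible in \eqref{eq:N}, which gives
\begin{equation}\label{eq:lambda}
N(\kappa)\ge\big[\lambda(\sigma-\kappa)-\kappa(1-\kappa)\big]y-\beta\lambda^{1/\alpha}y^{1/\alpha}.
\end{equation}

If $\kappa\le\rho^\alpha$, take $\lambda=\rho^\alpha$. By \eqref{eq:square}, the bracket is at least $(\rho^\alpha-\xi)(\sigma-\kappa)=\rho(\sigma-\kappa)$. The right side of \eqref{eq:lambda} is therefore at least $\rho(W(y)-\kappa y)$.

If $\kappa\ge\rho^\alpha$, take $\lambda=\kappa$. The right side of \eqref{eq:lambda} minus $\rho(W(y)-\kappa y)$ equals
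\[
y\big[\beta\kappa-\rho(\sigma-\kappa)-\beta(\kappa^{1/\alpha}-\rho)y^{1/\beta}\big]\ge y\big[\beta(\kappa-\kappa^{1/\alpha})-\rho(1-\kappa)\big],
\]
with equality at $y=1$. The last bracket is concave in $\kappa$ and vanishes at $\kappa=1$. It is nonnegative at $\kappa=\rho^\alpha$, by the previous case with $y=1$. So it is nonnegative on $[\rho^\alpha,1]$, which proves \eqref{eq:goal}.

\emph{Tightness.} Let $y_0=\alpha^{\beta/2}$ and $y=y_0/\rho^\alpha\le1$. Choose the spot price so that $b=\kappa^*y$. Since $W'(y_0)=\kappa^*$,
\[
N(\kappa^*)\le W(y_0)-b-\kappa^*(y_0-b)=\rho\big(W(y)-\kappa^*y\big)\le\rho L(\kappa^*),
\]
where the equality uses \eqref{eq:square} at $\kappa=\kappa^*$. Now apply Proposition~\ref{prop:lower} with $\kappa=\kappa^*$ and $\tau=1$.
\end{proof}

For $\alpha=1/2$, the value used in the numerical illustrations of Bergemann and Wang,
\[
\rho=\frac14\Big(1+\sqrt{8\sqrt2-11}\Big)^2\approx0.608,
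\]
and the extremal spot price is about $1.88c$. As $\alpha\to0$, the bound $\rho^\alpha\ge\alpha^{\beta/2}$ gives $1-\rho^\alpha=O(\alpha\ln(1/\alpha))$. Hence $\rho=(1-\xi)-(1-\rho^\alpha)\sim2\sqrt\alpha$.

Theorem~\ref{thm:ratio} also measures how far the multiplicative solution extends within their exclusive model. The allocation $x^N$ is feasible in every regular environment, and it is optimal when values are multiplicative. Over all regular environments and spot prices, the fraction of the optimal profit that it guarantees is exactly $\rho(\alpha)$.

Finally, consider the gain from contracting early. A seller who only matches the spot price earns the share $W(b)-b$, and no contract earns more than $1-b$. Lock-in can make the whole difference.

\begin{corollary}[Commitment without Lock-In]\label{cor:all}
There is a sequence of environments with $\pi^L\to1-b$ and $\pi^N\to W(b)-b$ if and only if
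\begin{equation}\label{eq:cond}
\sigma\Big(1-\frac c{p^S}\Big)\le\frac{b-\ell}{1-\ell}.
\end{equation}
The environments can then be taken to be regular.
\end{corollary}

\begin{proof}
We have $L(\kappa)=1-b$ if and only if $\ell+\kappa(1-\ell)\le b$. By concavity, $N(\kappa)=W(b)-b$ if and only if $\kappa\ge W'(b)=\sigma(1-c/p^S)$. Some $\kappa\in[0,1]$ meets both conditions exactly when \eqref{eq:cond} holds. The claim now follows from Theorem~\ref{thm:region}.
\end{proof}

For $\alpha=1/2$ and exclusive contracts, \eqref{eq:cond} reads $p^S\le1.5c$. Full exclusivity is not needed: at $p^S=1.2c$, a switching cost of one ninth of the spot price is enough.

Under \eqref{eq:cond}, removing lock-in can also reduce total surplus. Take Example~\ref{ex:main} with $\kappa=W'(b)$ and $\tau=1$. With lock-in, profit approaches $(1-b)S$ and the buyer receives at least $bS$, so the outcome approaches efficiency. Without lock-in, Proposition~\ref{prop:nonex} and \eqref{eq:I} give, for $v>0$,
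\[
b\le x^N/v^\beta\le(1-h\kappa/m)^\beta .
\]
Since $(1-\kappa/\sigma)^\beta=b$, inequality \eqref{eq:h} implies that total surplus approaches $W(b)S$, its level in the spot market.

\section{Conclusion}

With regular multiplicative values, the seller does not care whether a committed buyer can still use the spot market. This does not follow from stochastic dominance and regularity alone. Under those assumptions exclusivity can multiply profit by a factor arbitrarily close to $1/\rho(\alpha)$, and no information structure allows more.

For policy, a seller's interest in switching costs need not reflect an attempt to weaken rivals, since the spot market here is unaffected by the contract. The welfare effect of removing such costs can have either sign, as Examples~\ref{ex:add} and \ref{ex:main} show. Our bounds are worst cases, approached with intermittent and heavy-tailed demand, and they should not be read as estimates for any actual market.

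Two questions remain open. We have not characterized the optimal exclusive contract in every regular environment. We have also taken the spot price as given, whereas lock-in could change it by altering which buyers reach the spot market.

\begin{thebibliography}{99}

\bibitem[Aghion and Bolton(1987)]{AB}
Aghion, P., and P. Bolton (1987): ``Contracts as a Barrier to Entry,'' \emph{American Economic Review}, 77, 388--401.

\bibitem[Bergemann et~al.(2026)]{BCWZ}
Bergemann, D., Y. Cai, J. Wu, and K. Zabarnyi (2026): ``The Near-Optimality of Two-Part Tariffs for Nonlinear Pricing,'' Cowles Foundation Discussion Paper 2534.

\bibitem[Bergemann et~al.(2023)]{BHM}
Bergemann, D., T. Heumann, and S. Morris (2023): ``The Optimality of Constant Mark-Up Pricing,'' arXiv:2301.13827.

\bibitem[Bergemann and Wang(2025)]{BW}
Bergemann, D., and M. C. Wang (2025): ``Optimal Pricing of Cloud Services: Committed Spend under Demand Uncertainty,'' arXiv:2502.08022.

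\bibitem[Calzolari and Denicol\`o(2015)]{CD}
Calzolari, G., and V. Denicol\`o (2015): ``Exclusive Contracts and Market Dominance,'' \emph{American Economic Review}, 105, 3321--3351.

\bibitem[Calzolari et~al.(2020)]{CDZ}
Calzolari, G., V. Denicol\`o, and P. Zanchettin (2020): ``The Demand-Boost Theory of Exclusive Dealing,'' \emph{RAND Journal of Economics}, 51, 713--738.

\bibitem[Chon\'e and Linnemer(2015)]{ChL}
Chon\'e, P., and L. Linnemer (2015): ``Nonlinear Pricing and Exclusion: I. Buyer Opportunism,'' \emph{RAND Journal of Economics}, 46, 217--240.

\bibitem[Courty and Li(2000)]{CL}
Courty, P., and H. Li (2000): ``Sequential Screening,'' \emph{Review of Economic Studies}, 67, 697--717.

\bibitem[Es\H{o} and Szentes(2007)]{ES}
Es\H{o}, P., and B. Szentes (2007): ``Optimal Information Disclosure in Auctions and the Handicap Auction,'' \emph{Review of Economic Studies}, 74, 705--731.

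\bibitem[Ho(2026)]{Ho}
Ho, Y.-T. (2026): ``Screening Under Competition,'' arXiv:2606.22720.

\bibitem[Jullien(2000)]{Jullien}
Jullien, B. (2000): ``Participation Constraints in Adverse Selection Models,'' \emph{Journal of Economic Theory}, 93, 1--47.

\bibitem[Lewis and Sappington(1989)]{LS}
Lewis, T., and D. Sappington (1989): ``Countervailing Incentives in Agency Problems,'' \emph{Journal of Economic Theory}, 49, 294--313.

\bibitem[Pavan et~al.(2014)]{PST}
Pavan, A., I. Segal, and J. Toikka (2014): ``Dynamic Mechanism Design: A Myersonian Approach,'' \emph{Econometrica}, 82, 601--653.

\bibitem[Yehezkel(2008)]{Yehezkel}
Yehezkel, Y. (2008): ``Retailers' Choice of Product Variety and Exclusive Dealing under Asymmetric Information,'' \emph{RAND Journal of Economics}, 39, 115--143.

\end{thebibliography}

\end{document}
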